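# Why Is Extreme Learning Machine Feasible? A Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu, Lin, Fang, and Xu stated that an extreme learning machine (ELM) with polynomial, Nadaraya–Watson, or sigmoid neurons learns Hölder functions at the optimal rate, up to a logarithmic factor. We give a short, self-contained proof that uses no covering numbers, concentration inequalities, or rank conditions on the hidden layer output matrix. It shows the following: 1) for polynomial and Nadaraya–Watson neurons, with the original parameters, the upper bound holds without the logarithm and for every input distribution; 2) the same is true for the usual sigmoids under the original slope condition, and for every bounded sigmoid under a corrected one; and 3) a correction is necessary, since the original statement fails for some bounded sigmoids. The matching minimax lower bound is also proved.**

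***Index Terms*—Extreme learning machine (ELM), generalization capability, leave-one-out, minimax rate.**

## I. Introduction

A network whose hidden parameters are drawn at random can be trained by linear least squares. Random vector functional-link networks [4] and the extreme learning machine (ELM) [3] rest on this observation. The natural concern is that the saving in computation is paid for in accuracy.

The main result of Liu, Lin, Fang, and Xu [1, Ths. 1–3] addresses this concern. For three types of neurons, it places the expected error on $r$-Hölder functions of $d$ variables between multiples of $m^{-2r/(d+2r)}$ and $m^{-2r/(d+2r)}\log m$, where $m$ is the sample size. The proof imports a minimax bound, a polynomial approximation theorem, and an oracle inequality from empirical process theory [5, Th. 11.3]. It also uses a rank theorem for the hidden layer output matrix and an estimate of the mesh norm of random nodes.

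The shortest route we know from the literature replaces that oracle inequality by the sharper one of Mourtada, Vaškevičius, and Zhivotovskiy [6, Th. 1]. Their leave-one-out proof follows Forster and Warmuth [7] and includes a separate computation with leverages defined by a pseudoinverse. This replacement leaves the rank and mesh norm arguments in place, and both have gaps (Section III-B). Three questions remain.

(Q1) Can the whole result be proved briefly from first principles?

(Q2) Is the logarithm needed?

(Q3) Which hypotheses on the sigmoid are needed?

We reduce the statistical part to a few lines about one orthogonal projection, by combining the scheme of [6] with the substitution device of Craven and Wahba [8]. It then suffices to exhibit one good approximant for each type of neuron. No logarithm appears, and no result of [1] or [6] is assumed.

Several other ingredients are also known, and are proved here in the form needed. The lower bound is Stone's [12], obtained by Assouad's method [13, Ch. 2]. The polynomial case uses Jackson's kernel [14] and classical apolarity. The Nadaraya–Watson case uses the standard entropy bound for softmax weights. Averaging the distance to random nodes, instead of maximizing it, is the principle of [11]. The telescoping sum of sigmoids is adapted from [1], and a related slope condition for deterministic nodes appears in [9]. To our knowledge, the resulting proof, its treatment of univariate polynomial neurons, and the counterexamples are new.

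Section II fixes the model. Section III contains the complete proof and answers (Q1) and (Q2). Section IV, which the proof does not use, addresses (Q3). Section V concludes.

## II. ELM: Model and Algorithm

Let $X=[0,1]^d$, the domain made explicit in the companion paper [2]. The sample $(x_i,y_i)_{i=1}^m$ is drawn independently from a distribution $\rho$ on $X\times[-M,M]$. Write $\rho_X$ for its marginal, $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$, and $f_\rho(x)=E(y\mid x)$. The generalization error $\mathcal E(g)=E(y-g(x))^2$ satisfies

$$\mathcal E(g)-\mathcal E(f_\rho)=\|g-f_\rho\|_\rho^2. \tag{1}$$

Fix $0<r\le1$ and $C_0\ge0$. Let $\mathcal U$ be the set of all such $\rho$ for which

$$|f_\rho(x)-f_\rho(x')|\le C_0\|x-x'\|^r,\qquad x,x'\in X. \tag{2}$$

Let $\pi_M$ denote truncation to $[-M,M]$. Truncation preserves (2), so we may assume $|f_\rho|\le M$ everywhere.

With $[\cdot]$ denoting the floor, the parameters of [1] and the target rate are

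$$s=[m^{1/(d+2r)}],\qquad n=[m^{d/(d+2r)}],\qquad \varepsilon_m=m^{-2r/(d+2r)}. \tag{3}$$

They satisfy

$$s^d\le n\le m\varepsilon_m,\qquad n^{-2r/d}\le s^{-2r}\le4\varepsilon_m. \tag{4}$$

The letters $C,C_1,C_2$ denote positive constants depending only on $M,C_0,r,d$.

### A. ELM Algorithm

*Step 1:* Draw $n$ hidden parameters independently from a distribution $\mu$, independently of the sample.

*Step 2:* Let $V$ be the span of the corresponding neurons. In the sigmoid case, $V$ also contains the constants.

*Step 3:* Let $f_{\rm ELM}$ minimize $\sum_{i=1}^m(y_i-g(x_i))^2$ over $g\in V$.

Any fixed measurable rule may choose among the minimizers, in particular the Moore–Penrose rule. We study

$$\mathcal R(\rho)=E_{\mu^n}E_{\rho^m}\|\pi_Mf_{\rm ELM}-f_\rho\|_\rho^2 .$$

## III. Why Does ELM Attain the Optimal Rate?

We begin with the baseline that no learning method can beat.

**Proposition 1:** Let $C_0>0$. For every estimator $\hat f$, possibly randomized, there is a $\rho\in\mathcal U$ with uniform marginal such that $E\|\hat f-f_\rho\|_\rho^2\ge C_1\varepsilon_m$.

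*Proof:* Divide $X$ into $k^d$ equal cubes $Q$, where $k=\lceil m^{1/(d+2r)}\rceil$. For signs $\xi=(\xi_Q)$, put

$$\psi_Q(x)=\tfrac12\min\{C_0,M\}\operatorname{dist}(x,\mathbf R^d\setminus Q)^r,\qquad f_\xi=\sum_Q\xi_Q\psi_Q .$$

At most two terms contribute to $f_\xi(x)-f_\xi(x')$, so $f_\xi$ satisfies (2). By scaling, $v:=\int\psi_Q^2=ck^{-d-2r}$, with $0<c\le M^2/4$ independent of $k$.

Let $x$ be uniform, and let $y=\pm M$ have conditional mean $f_\xi(x)$. Relative to uniform inputs and fair signs, the sample has density $p_\xi=\prod_i(1+y_if_\xi(x_i)/M^2)$. If $\xi$ and $\xi'$ differ only at $Q$, then

$$\int\sqrt{p_\xi p_{\xi'}}=\Big(\int_X\sqrt{1-\psi_Q^2/M^2}\Big)^m\ge(1-v/M^2)^m\ge\frac34 .$$

Multiply the triangle inequality

$$2\sqrt v\le\|\hat f-f_\xi\|_{L^2(Q)}+\|\hat f-f_{\xi'}\|_{L^2(Q)}$$

by $\sqrt{p_\xi p_{\xi'}}$, and integrate over the sample and any randomization. With $R_Q(\xi)=E_\xi\|\hat f-f_\xi\|_{L^2(Q)}^2$, the Cauchy–Schwarz inequality gives $\frac32\sqrt v\le\sqrt{R_Q(\xi)}+\sqrt{R_Q(\xi')}$. Hence $R_Q(\xi)+R_Q(\xi')\ge v$. The average of $\sum_QR_Q(\xi)$ over $\xi$ is therefore at least $k^dv/2\ge c\varepsilon_m/8$. ∎

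### A. Main Results

The only statistical fact behind the upper bounds is the bounded-output case of [6, Th. 1].

**Lemma 1:** For fixed hidden parameters,

$$E_{\rho^m}\|\pi_Mf_{\rm ELM}-f_\rho\|_\rho^2\le\inf_{g\in V}\|g-f_\rho\|_\rho^2+\frac{8M^2\dim V}{m+1}. \tag{5}$$

*Proof:* Draw one more pair $(x_0,y_0)$, and put $\mathbf y=(y_0,\dots,y_m)$. Let $P$ be the orthogonal projection of $\mathbf R^{m+1}$ onto $\{(g(x_0),\dots,g(x_m)):g\in V\}$. Let $g_j$ be the estimator computed without the $j$th pair.

Replace $y_j$ by $g_j(x_j)$ to obtain $\mathbf y'$. Then $g_j$ is a least squares fit to $\mathbf y'$ with zero residual at $j$, so $((I-P)\mathbf y')_j=0$. Since $\mathbf y-\mathbf y'$ is supported at $j$,

$$((I-P)\mathbf y)_j=(1-P_{jj})(y_j-g_j(x_j)). \tag{6}$$

The loss $\ell_j=(y_j-\pi_Mg_j(x_j))^2$ is at most $(y_j-g_j(x_j))^2$ and at most $4M^2$. Also $P_{jj}\ge0$ and $1\le(1-P_{jj})^2+2P_{jj}$. Hence, for every $g\in V$,

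$$\sum_{j=0}^m\ell_j\le\|(I-P)\mathbf y\|^2+8M^2\operatorname{tr}P\le\sum_{j=0}^m(y_j-g(x_j))^2+8M^2\dim V .$$

Each $\ell_j$ has mean $E_{\rho^m}\mathcal E(\pi_Mf_{\rm ELM})$. Take expectations, divide by $m+1$, and use (1). ∎

Since $\dim V\le n+1$, the last term of (5) is at most $16M^2\varepsilon_m$. In each case below it thus remains only to show

$$E_{\mu^n}\inf_{g\in V}\|g-f_\rho\|_\rho^2\le C\varepsilon_m. \tag{7}$$

#### 1) Polynomial Activation Case

The neurons are $(\omega_i\cdot x+b_i)^s$, with $(\omega_i,b_i)$ uniform on $[0,1]^{d+1}$.

**Theorem 1:** We have $\mathcal R(\rho)\le C_2\varepsilon_m$ for every $\rho\in\mathcal U$. If $C_0>0$, then

$$C_1m^{-\frac{2r}{d+2r}}\le\sup_{\rho\in\mathcal U}\mathcal R(\rho)\le C_2m^{-\frac{2r}{d+2r}}. \tag{8}$$

The supremum may be restricted to absolutely continuous, or uniform, marginals.

*Proof:* Let $\mathcal P_s$ be the space of polynomials of degree at most $s$.

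*The span.* By the multinomial theorem, the rule $\Lambda\mapsto\Lambda((\omega\cdot x+b)^s)$ is a linear bijection from functionals on $\mathcal P_s$ to homogeneous polynomials of degree $s$ in $(\omega,b)$. A nonzero polynomial vanishes only on a null set, by Fubini's theorem and induction on the number of variables. So a random neuron almost surely avoids any given proper subspace of $\mathcal P_s$. Adding the neurons one at a time gives

$$\dim V=\min\{n,\dim\mathcal P_s\}\quad\text{almost surely}. \tag{9}$$

*The approximant.* For each integer $\nu\ge1$ there is a $p\in\mathcal P_\nu$ with

$$|p|\le M,\qquad |p-f_\rho|\le C\nu^{-r}\quad\text{on }X. \tag{10}$$

To see this, put $k=\lceil\nu/(2d)\rceil$ and $a_j=\max\{k-|j|,0\}$. Let $u=(u_1,\dots,u_d)$ have independent coordinates on $[-\pi,\pi]$, with density proportional to $|\sum_ja_je^{\mathrm iju_l}|^2$. By Parseval's identity,

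$$E|1-e^{\mathrm iu_l}|^2=\frac{\sum_j(a_j-a_{j-1})^2}{\sum_ja_j^2}=\frac6{2k^2+1}.$$

Put $x(\vartheta)=((1+\cos\vartheta_l)/2)_{l=1}^d$, so that $E\|x(\vartheta+u)-x(\vartheta)\|^2\le d/k^2$. The convolution $Ef_\rho(x(\vartheta+u))$ is an even trigonometric polynomial of degree at most $2k-2$ in each variable. It therefore equals $p(x(\vartheta))$ for some $p\in\mathcal P_\nu$. Then $|p|\le M$, and (2) and Jensen's inequality give $|p-f_\rho|\le C_0(\sqrt d/k)^r$.

*The case $d\ge2$.* If $s\ge4$, then $\dim\mathcal P_s\le\binom{s+2}2s^{d-2}\le s^d\le n$. So $V=\mathcal P_s$ almost surely, and (10) with $\nu=s$ gives (7). If $s\le3$, then $\varepsilon_m\ge1/36$ and $g=0$ suffices.

*The case $d=1$.* Now $n=s$, so $V$ is only a hyperplane of $\mathcal P_s$. Put $\theta_i=b_i/(\omega_i+b_i)$, and define $\Lambda$ by

$$\Lambda((\omega x+b)^s)=\prod_{i=1}^s\big((1-\theta_i)b-\theta_i\omega\big).$$

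This functional annihilates every neuron, and $\Lambda((1-x)^s)=1$. By (9), $V=\ker\Lambda$ almost surely. Taking $p=\sum_jc_jx^j$ from (10) with $\nu=\lceil s/16\rceil$, we obtain

$$g=p-\Lambda(p)(1-x)^s\in V.$$

The correction is exponentially small. Indeed, $|\Lambda(x^j)|$ is the average of $\prod_{i\in S}\theta_i\prod_{i\notin S}(1-\theta_i)$ over the sets $S$ of size $j$. The $\theta_i\in[0,1]$ are independent with mean $1/2$, so $E|\Lambda(x^j)|^2\le E|\Lambda(x^j)|=2^{-s}$. Lagrange's formula $p(x)=\sum_{j=0}^\nu p(j/\nu)\prod_{i\ne j}\frac{\nu x-i}{j-i}$ gives

$$\sum_j|c_j|\le M\sum_{j=0}^\nu\frac{(2\nu)^\nu}{j!(\nu-j)!}=M\frac{(4\nu)^\nu}{\nu!}\le16^\nu M\le16M\,2^{s/4}.$$

By Minkowski's inequality, $E|\Lambda(p)|^2\le256M^22^{-s/2}\le Cs^{-2r}$. Since $|g-p|\le|\Lambda(p)|$ on $X$, (7) follows. ∎

#### 2) Nadaraya–Watson Activation Case

Let the nodes $t_1,\dots,t_n$ be uniform on $X$, and let $A>0$. The neurons are

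$$w_i(x)=\frac{e^{-A\|x-t_i\|}}{\sum_je^{-A\|x-t_j\|}} .$$

Put $\delta(x)=\min_i\|x-t_i\|\le\sqrt d$. For $0<u\le\sqrt d$, each $x\in X$ lies in a subcube of $X$ of diameter $u$, whose interior contains no node if $\delta(x)\ge u$. This gives the first bound below, and integration gives the second:

$$\operatorname{Prob}\{\delta(x)\ge u\}\le e^{-n(u/\sqrt d)^d},\qquad E\,\delta(x)^2\le2d\,n^{-2/d}. \tag{11}$$

**Theorem 2:** If $A\ge n^{1/d}\log n$, then the conclusions of Theorem 1 hold.

*Proof:* Take $g=\sum_if_\rho(t_i)w_i$ and fix $x$. The weights sum to one, and $w_i\le e^{-A(\|x-t_i\|-\delta(x))}$. Therefore

$$\sum_iw_i\|x-t_i\|\le\delta(x)+\frac1A\sum_iw_i\log\frac1{w_i}\le\delta(x)+\frac{\log n}A\le\delta(x)+n^{-1/d}.$$

By (2) and concavity, $|g(x)-f_\rho(x)|\le C_0(\delta(x)+n^{-1/d})^r$. By (11) and Jensen's inequality, the mean square of this is at most $Cn^{-2r/d}$. Integration against $\rho_X$ gives (7). ∎

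#### 3) Sigmoid Activation Case

Let $d=1$, keep the nodes above, and let $h_D=\max_{x\in X}\delta(x)$ be their mesh norm. Let $\sigma$ be a bounded measurable sigmoid, so that $\sigma(-\infty)=0$ and $\sigma(+\infty)=1$. The neurons are $\sigma(b(x-t_i))$, where the slope $b$ may depend on the nodes. With $\chi=\mathbf 1_{[0,\infty)}$, choose $K,L\ge1$ such that

$$|\sigma(v)-\chi(v)|\le K\min\Big\{1,\ \frac1n+\frac L{|v|}\Big\},\qquad v\in\mathbf R. \tag{12}$$

This is always possible: take $K=1+\sup|\sigma|$, and $L$ so large that $|\sigma-\chi|\le1/n$ outside $(-L,L)$.

If $|\sigma(v)-\chi(v)|=O(1/|v|)$, we may take $L=1$, with $K$ depending only on $\sigma$. This covers the logistic, arctangent, error function, ramp, and threshold sigmoids. The slope condition below is then exactly [1, (22)].

**Theorem 3:** If $b\ge Ln/h_D$, then the conclusions of Theorem 1 hold with $C_2K^2$ in place of $C_2$.

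*Proof:* A crude bound on $h_D$ suffices. Integrating $\delta^2$ from a maximum point of $\delta$ to its nearest node gives $h_D^3/3\le\int_0^1\delta^2$. So (11) yields $(Eh_D^2)^{1/2}\le(Eh_D^3)^{1/3}\le2n^{-2/3}$.

Let $\tau_j$ be a node nearest to $j/n$, let $\Delta_j=f_\rho(j/n)-f_\rho((j-1)/n)$, and take

$$g(x)=f_\rho(0)+\sum_{j=1}^n\Delta_j\,\sigma(b(x-\tau_j)).$$

Replacing the $j$th sigmoid by $\chi(x-j/n)$, for every $j$, turns this into $f_\rho([nx]/n)$. Hence

$$|g(x)-f_\rho(x)|\le C_0n^{-r}\Big(1+\sum_je_j\Big),\qquad e_j=|\sigma(b(x-\tau_j))-\chi(x-j/n)|\le2K .$$

Fix $x$ and put $l=[\,|nx-j|\,]$. Each value $l\in\{0,\dots,n\}$ arises from at most two indices $j$. Suppose $l\ge1$. If $\delta(j/n)<l/(2n)$, then $x-\tau_j$ has the sign of $x-j/n$ and modulus at least $l/(2n)$, so (12) gives $e_j\le K(1/n+2h_D/l)$. By (11), the opposite event has probability at most $e^{-l/2}$. Thus

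$$(Ee_j^2)^{1/2}\le K\Big(\frac1n+\frac{4n^{-2/3}}l+2e^{-l/4}\Big).$$

The sum of the right side over $1\le l\le n$ is at most $CK$. By Minkowski's inequality, $E|g(x)-f_\rho(x)|^2\le CK^2n^{-2r}$. Integration against $\rho_X$ gives (7) with constant $CK^2$. ∎

### B. Remarks

1) The lower bounds in [1, Ths. 1–3] must be read with a supremum over $\rho$, as in [1, (32)], since $\mathcal R(\rho)=0$ when $y\equiv0$. They are derived there from a minimax bound, which requires $C_0>0$. For $C_0=0$ we assert only the upper bounds.

2) The proof bypasses three faulty steps of [1].
   - The hidden layer output matrix cannot have full column rank when $n>\dim\mathcal P_s$.
   - The identity $V=\mathcal P_s$ fails for $d=1$ under (3).
   - The estimate $Eh_D\le Cn^{-1/d}$ of [1, (18)] is false, the true order being $(\log n/n)^{1/d}$ [10].

3) The proof of Lemma 1 also covers Tikhonov regularization. Let $g_\alpha$ be the network with output weights $\alpha\in\mathbf R^n$. Append $\sqrt{m\lambda}\,\alpha$ to its vector of values, and append $n$ zeros to $\mathbf y$. Identity (6) is unchanged for $0\le j\le m$, and the bound becomes

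$$\inf_\alpha\big(\|g_\alpha-f_\rho\|_\rho^2+\lambda\|\alpha\|^2\big)+\frac{8M^2n}{m+1}.$$

This is [1, Th. 5] without its logarithms. See [15] for an earlier leave-one-out analysis of truncated ridge regression.

## IV. Is the Correction for General Sigmoids Necessary?

In [1], Theorem 3 is stated for every bounded sigmoid and every slope $b\ge n/h_D$, with no restriction on $\rho_X$. Its proof uses a different condition, $b\ge L_0/h_D$, where $|\sigma(v)-\chi(v)|<n^{-3r-1}$ for $|v|\ge L_0$. Neither condition implies the stated bound $O(\varepsilon_m\log m)$, even with constants depending on $\sigma$.

Both counterexamples use the same distributions. Let $C_0>0$, $a=\min\{C_0/\pi,M/2\}$, and $N\ge1$. Let $\rho_X$ give mass $1/N$ to each interior grid point $l/N$, and mass $1/(2N)$ to $0$ and $1$. Let $y=f_\rho(x)=aN^{-1}\cos(\pi Nx)$, so that $\rho\in\mathcal U$. For integers $0\le p<q\le N$ with $q-p\ge N/3$, put

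$$\Gamma(g)=\sum_{l=p+1}^q(-1)^l\Big(g\big(\tfrac lN\big)-g\big(\tfrac{l-1}N\big)\Big).$$

**Lemma 2:** If $\Gamma(g)=0$, then $\|\pi_Mg-f_\rho\|_\rho\ge a/(3N)$.

*Proof:* If $|g|>M$ at a grid point, that point contributes at least $M^2/(8N)\ge a^2/(9N^2)$ to the squared norm. Otherwise $\pi_Mg=g$ on the grid, and $2a/3\le\Gamma(f_\rho-g)\le2N\|f_\rho-g\|_\rho$. ∎

Since $\Gamma$ annihilates constants, it suffices to make it annihilate every neuron.

### A. The Stated Condition

**Proposition 2:** There are a fixed bounded sigmoid, slopes $b\ge n/h_D$, and $c>0$ such that $\sup_{\rho\in\mathcal U}\mathcal R(\rho)\ge c/\log^2m$ for all $m=2^N$, $N\ge1$.

*Proof:* Put $B_0=0$ and $B_N=\max\{2n^2,4nNB_{N-1}\}$, where $n$ corresponds to $m=2^N$. The slope $b=B_N$ is admissible because $h_D\ge1/(2n)$. Define a bounded sigmoid by $\sigma(0)=1$ and

$$\sigma(v)=\chi(v)-\frac{(-1)^{[Nv/B_N]}}{2N}\qquad\text{for }B_{N-1}<|v|\le B_N .$$

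With probability at least $1-2nNB_{N-1}/B_N\ge1/2$, every node $t$ is farther than $B_{N-1}/B_N$ from the grid. Its neuron then takes at $l/N$ the value

$$\chi(l-J)-\frac{(-1)^{l-J}}{2N},\qquad J=\lceil Nt\rceil .$$

For $p=0$ and $q=N$, the functional $\Gamma$ maps this to $(-1)^J-(-1)^J=0$. Lemma 2 gives $\mathcal R(\rho)\ge a^2/(18N^2)$. ∎

### B. The Condition Used in the Original Proof

**Proposition 3:** Let $r=1$. There are a fixed bounded sigmoid, slopes $b\ge L_0/h_D$, and $c>0$ such that $\sup_{\rho\in\mathcal U}\mathcal R(\rho)\ge c\,\varepsilon_m\log^2m$ for all large $m$.

*Proof:* Let $\sigma=1/2$ on $(-1/2,1/2)$ and $\sigma=\chi$ elsewhere, so that $L_0=1/2$ is allowed. Take $N=\lceil2n/\log n\rceil$ and $b=\max\{N,L_0/h_D\}$.

Call $i\in\{1,\dots,N-1\}$ empty if no node satisfies $|t-i/N|<1/(2N)$. For large $n$, each index is empty with probability $(1-1/N)^n\ge n^{-2/3}$. These events are pairwise negatively correlated, since $(1-2/N)^n\le(1-1/N)^{2n}$. By Chebyshev's inequality, with probability tending to one there are empty indices $p<N/3$ and $q>2N/3$.

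On this event $h_D\ge1/(2N)$, so $b=N$. Almost surely, a neuron whose node is nearest to $i/N$ has increments $1/2$ at $l=i$ and $l=i+1$, and zero increments elsewhere. Since $i\ne p,q$, these two increments either cancel in $\Gamma$ or are both absent from it. Lemma 2 gives $\mathcal R(\rho)\ge(1-o(1))a^2/(9N^2)$, which has order $\varepsilon_m\log^2m$. ∎

## V. Conclusion

The generalization bounds of [1] follow from one projection identity and one approximant for each type of neuron. The polynomial and Nadaraya–Watson bounds hold with the original parameters, for every input distribution, and without the logarithm. The sigmoid bound is false in its original generality. With a constant depending on the sigmoid, it holds under the original slope condition when the tails are $O(1/|v|)$, and for every bounded sigmoid when $b\ge Ln/h_D$.
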